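# The Cost of Book-Keeping for Mimicking Behaviors in Separated Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that mimics another one must remember what both have done. For target mappings $\bigwedge_{i\le k}(\Diamond\varphi_i\to\Diamond\psi_i)$, De Giacomo, Fried, Patrizi and Zhu use $4^k$ memory states, and they ask how much the separation of the two domains can save. We show that the worst-case memory is $\Theta(3^k/\sqrt k)$. Under the Strong Exponential Time Hypothesis (SETH), the optimal base of the running time is 3, and it is 2 when one domain is tree-like.

The base 3 comes from a general theorem. To every LTL$_f$ formula $\chi$ we assign a computable integer $r$, its *capacity*. For fixed $\chi$ and explicit domains, mappings made of $k$ copies of $\chi$ are solved in time $r^k$ times a polynomial. Suppose that $r\ge2$, that the mimicking agent decides when to stop, and that five target conjuncts and one waiver may be added to the mapping. Then the base $r$ is optimal: unconditionally for memory, and under SETH for time.

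## 1. Introduction

In the problem of *Mimicking Behaviors in Separated Domains* (MBSD), introduced by De Giacomo, Fried, Patrizi and Zhu (2022), two agents $A$ and $B$ take turns moving, each in its own transition system. Agent $B$ needs a strategy that makes the two traces satisfy a *mapping specification*, written in Linear Temporal Logic on finite traces (LTL$_f$). Neither agent can change the state of the other, so one may hope that MBSD is easier than a game on a shared arena.

Their *point-wise* mappings are conjunctions of formulas $\Box(\varphi_i\to\psi_i)$ and are solved in PTIME. Their *target* mappings are conjunctions of $k$ formulas $\Diamond\varphi_i\to\Diamond\psi_i$. These are solved on $4^k$ copies of the product of the domains. The problem is PSPACE-complete, and it falls to PTIME when both domains are tree-like. They close by asking whether separation can reduce the book-keeping, in particular for conjunctions of richer formulas.

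In this work we determine how far these results can be improved. We fix an arbitrary LTL$_f$ formula $\chi$, called a *template*, and consider conjunctions of $k$ copies of it. We define the *capacity* $r$ of $\chi$, which counts the values that one copy can store for an arbitrarily long time. It can be smaller than the number of live states of the automaton for $\chi$. We solve MBSD in time $r^k$ times a polynomial, so every template of capacity 1 is tractable.

For $r\ge2$ we prove matching lower bounds when $B$ decides when to stop. On acyclic domains of polynomial size, solutions may need $\Omega(r^k/\sqrt k)$ memory states. An algorithm with a base smaller than $r$ would evaluate quantified Boolean circuits exponentially faster than exhaustive search, and would thus refute SETH. For arbitrary templates, these bounds use a fixed *frame* of five target conjuncts and one waiver.

Target mappings have capacity 3 and can express their own frame. Lowering $4^k$ to $3^k$ is easy, and our results show that little more is possible. The worst-case memory is $\Theta(3^k/\sqrt k)$, and the base 3 of the running time is optimal under SETH. The polynomial algorithm for tree-like domains also needs both trees, unless P = NP. With only one, the problem is NP-complete or coNP-complete, and the optimal base under SETH is 2.

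Section 2 fixes notation and Section 3 defines capacity. Sections 4 and 5 prove the upper and lower bounds for templates, and Section 6 treats target mappings. Section 7 reviews earlier work and Section 8 concludes.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are in base 2.

### 2.1 LTL$_f$ and MBSD

LTL$_f$ formulas use the operators $\bigcirc$, $\mathcal U$, $\Diamond$ and $\Box$, and are interpreted on finite nonempty words. The models of a formula are accepted by a computable deterministic finite automaton, or DFA (De Giacomo & Vardi, 2013).

A *domain* is an explicitly given finite graph with an initial state. Every state has a successor and is labeled by a set of propositions. A *sink* is a state whose only successor is itself. A domain is *acyclic*, or *tree-like*, if deleting the loops on its sinks leaves an acyclic graph, or a tree rooted at the initial state.

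An MBSD instance $\mathcal P$ consists of domains $\mathcal D_A$ and $\mathcal D_B$, a formula $\Phi$, and a stop agent. The domains have state sets $S$ and $T$ and disjoint sets of propositions $Prop^A$ and $Prop^B$. At time 0 the agents are in their initial states. At each later time $A$ moves, and then $B$ moves, knowing all moves so far. The unions of the two labels form the *joint word*.

If the stop agent is $B$, a deterministic strategy for $B$ is a *solution* when, for every infinite trace of $\mathcal D_A$, some finite prefix of the joint word satisfies $\Phi$. If the stop agent is $A$, all nonempty finite prefixes must satisfy $\Phi$.

### 2.2 Memory

A strategy *has memory* $M$ if it is given by an initial element of $M$ and a function $M\times S\times T\times S\to M\times T$. This function receives the memory state, the two current states and the new state of $A$. It returns the next memory state and the move of $B$. Thus $M$ measures only what must be kept in addition to the current states.

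Suppose a DFA with $n$ states recognizes $\Phi$ on the letters that pairs of domain states produce. Its product with the domains is a reachability or safety game. This solves the instance in time $n\cdot\mathrm{poly}(|\mathcal P|)$ and, if a solution exists, gives one with $n$ memory states (De Giacomo et al., 2022, Section 6).

### 2.3 Quantified Circuits and SETH

A *quantified circuit* is a Boolean circuit whose $n$ inputs are bound by a prefix of existential and universal quantifiers. Deciding its truth is PSPACE-complete.

SETH (Impagliazzo & Paturi, 2001) implies that, for every $\delta>0$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $(2-\delta)^n$ times a polynomial in the input size. The same then holds for quantified circuits.

## 3. Templates and Their Capacity

A *template* is an LTL$_f$ formula $\chi$ whose variables are divided into $A$-variables $\alpha,\alpha_1,\dots$ and $B$-variables $\beta,\beta_1,\dots$. A *copy* of $\chi$ replaces these by Boolean formulas over $Prop^A$ and $Prop^B$, respectively. Target mappings are the conjunctions of copies of $\Diamond\alpha\to\Diamond\beta$.

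**Definition 1.** A *$\chi$-mapping with $k$ conjuncts* is a conjunction $\Psi=\chi_1\wedge\dots\wedge\chi_k$ of copies of $\chi$. A *framed* $\chi$-mapping with $k$ conjuncts is a formula
$$\Theta\wedge(\Diamond\omega\vee\Psi),$$
where $\Theta$ is a target mapping with five conjuncts and the *waiver* $\omega$ is a Boolean formula over $Prop^B$.

Taking $\Theta$ valid and $\omega=\mathit{false}$ gives back $\Psi$. Throughout, $\chi$ is fixed, and constants and degrees of polynomials may depend on it.

Let $\Sigma$ be the set of valuations of the variables of $\chi$. Let the minimal complete DFA for $\chi$ have states $Q$, initial state $q_0$ and accepting set $F$. We write $q\cdot w$ for the state reached from $q$ on $w$, and $w\sim w'$ if $q\cdot w=q\cdot w'$ for all $q$.

Let $E_n$ be the set of maps $Q\to Q$ induced by words of length $n$. The sets $E_n$ are the powers of $E_1$ in a finite semigroup, so there is a least $\ell\ge1$ with $E_\ell=E_{2\ell}$. Then $E_{j\ell+\rho}=E_{\ell+\rho}$ for all $j\ge1$ and $\rho\ge0$. In other words:

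> **Stretching.** If $n,n'\ge\ell$ and $n\equiv n'\pmod\ell$, then every word of length $n$ is $\sim$-equivalent to a word of length $n'$.

We call a word of length $\ell$ a *block*.

**Definition 2.** A *context* $(x,y,Z)$ consists of two blocks $x,y$ and a set $Z$ of words with lengths in $\{\ell,\dots,2\ell-1\}$. In this context:

- a block $w$ is *viable* if for every $z\in Z$ there is a block $v$ with $xwyvz\models\chi$;
- a *test* is any word of length $\ell+|z|$ for some $z\in Z$;
- a block $w$ *passes* a test $u$ if $xwyu\models\chi$.

The *capacity* of $\chi$ is the largest number of viable blocks, in a single context, that pass pairwise different sets of tests.

Intuitively, $w$ is the stored value, and $x$ and $y$ fill the time before and after it is written. A test reads the value. Viability lets us satisfy the copies that are not being read.

Capacity is computable because there are finitely many contexts. It is at least 1, as $Z=\emptyset$ shows. It has a simpler description when $\bigcirc$ does not occur.

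**Proposition 1.** *Let $\chi$ be satisfiable and free of $\bigcirc$. For letters $a,b,c$, let $Q_{abc}$ be the set of states that are reached by a word beginning with $a$ and ending with $b$, and from which some word ending with $c$ is accepted. The capacity of $\chi$ is $\max_{a,b,c}|Q_{abc}|$.*

*Proof.* Repeating a letter does not affect a formula without $\bigcirc$. Hence $aa\sim a$ for all letters $a$, and every nonempty word is equivalent to a block. Since $\chi$ is satisfiable, the maximum is at least 1.

In a context with $Z\ne\emptyset$, let $a$ be the first letter of $x$, $b$ the last letter of $y$, and $c$ the last letter of some $z\in Z$. For viable $w$, the state $q_0\cdot xwy$ lies in $Q_{abc}$ and determines the tests that $w$ passes. This gives the upper bound.

Conversely, take the context $(a^\ell,b^\ell,\{c^\ell\})$. Every state of $Q_{abc}$ has the form $q_0\cdot a^\ell wb^\ell$ with $w$ viable. Two such states are distinguished by some word. We may take it nonempty, because both states are fixed by $b$. It is then equivalent to a test. ∎

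For example:

| Template | Capacity |
|---|---|
| $\Box(\alpha\to\beta)$ | 1 |
| $\Box(\alpha\to\bigcirc\beta)$ | 1 |
| $\Box(\alpha\to\Diamond\beta)$ | 2 |
| $\Diamond\alpha\to\Diamond\beta$ | 3 |
| $\Diamond\alpha\leftrightarrow\Diamond\beta$ | 4 |
| $\bigwedge_{i\le n}\Diamond\alpha_i\to\bigwedge_{j\le m}\Diamond\beta_j$, for $n,m\ge1$ | $2^n(2^m-1)+1$ |

Except in the second row, take $a=b=c=\emptyset$. Then $Q_{abc}$ contains every live state reached by a nonempty word. In the last row, these states record which variables have been seen, with a single state for the case that all $\beta_j$ have been seen.

In the second row, nonempty words reach two live states, and the minimal DFA for $k$ independent copies is exponential. But when $Z\neq\emptyset$ and $w$ is viable, the last letter of $y$ determines $q_0\cdot xwy$. So the capacity is 1.

## 4. Solving MBSD with Template Mapping Specifications

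Consider a $\chi$-mapping $\Psi$ with $k$ conjuncts. Each pair $(s,t)\in S\times T$ determines a *column* in $\Sigma^k$, whose $i$-th entry is the valuation that the $i$-th copy reads at $(s,t)$. Let $\Gamma$ be the set of these columns and let $N=|\Gamma|\le|S||T|$. A word over $\Gamma$ has $k$ *tracks*, and it satisfies $\Psi$ exactly when every track satisfies $\chi$.

A vector $\mathbf q\in Q^k$ *accepts* a word over $\Gamma$ if, for every $i$, track $i$ is accepted from $q_i$. We shrink this product automaton by giving each vector a *signature*, which has two parts.

1. For each $\rho\in\{0,\dots,\ell-1\}$, the signature records the lexicographically first word $\mathbf z^\rho\in\Gamma^{\ell+\rho}$ such that, for every $i$, some block $v\in\Sigma^\ell$ satisfies $q_i\cdot vz^\rho_i\in F$. Here $z_i^\rho$ is track $i$ of $\mathbf z^\rho$. If such a word exists, we call $\rho$ *open*. Otherwise the signature records that there is none.
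2. For each $i$, it records the set of words $u\in\Sigma^{2\ell+\rho}$, over all open $\rho$, with $q_i\cdot u\in F$.

A signature is computable in time polynomial in $N$ and $k$.

**Lemma 1.** *Let $r$ be the capacity of $\chi$. Vectors with the same signature accept the same words over $\Gamma$ of length at least $2\ell$. The vectors reached from $(q_0,\dots,q_0)$ by words over $\Gamma$ of length divisible by $\ell$ have at most $r^k\cdot\mathrm{poly}(N)$ signatures.*

*Proof.* Suppose $\mathbf q$ accepts a word of length $j\ell+\rho$, with $j\ge2$ and $0\le\rho<\ell$. On each track, the first $(j-1)\ell$ letters are equivalent to a block. So the last $\ell+\rho$ columns show that $\rho$ is open. Each whole track is equivalent to a word of length $2\ell+\rho$. By part 2, every vector with the same signature also accepts the word.

For the count, words of length at most $2\ell$ reach only $\mathrm{poly}(N)$ vectors. For longer words, fix the first $\ell$ columns $\mathbf x$, the last $\ell$ columns $\mathbf y$, and part 1 of the signature. There are at most $N^{2\ell}(N^{2\ell}+1)^\ell$ choices.

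By stretching, $q_i=q_0\cdot x_iwy_i$ for some block $w$. This block is viable in the context $(x_i,y_i,\{z_i^\rho:\rho\text{ open}\})$, and the $i$-th set in part 2 is the set of tests that it passes. Hence there are at most $r$ possibilities for each $i$. ∎

This gives the upper bound.

**Theorem 1.** *Let $\chi$ have capacity $r$. For either stop agent, MBSD for framed $\chi$-mappings with $k$ conjuncts can be solved in time $r^k\cdot\mathrm{poly}(|\mathcal P|)$. Every solvable instance has a solution with $r^k\cdot\mathrm{poly}(|\mathcal P|)$ memory states.*

*Proof.* Explore the vectors from $(q_0,\dots,q_0)$, reading $\ell$ columns at a time. Store and expand only the first vector found with each signature, its *representative*. Every vector found is reachable, so by Lemma 1 the exploration takes time $r^k\cdot\mathrm{poly}(N,k)$.

Now build a DFA whose states consist of a representative and a buffer of fewer than $3\ell$ columns. It starts with the initial vector and an empty buffer, and it appends each input column to the buffer. When the buffer reaches length $3\ell$, the DFA removes the first $\ell$ columns, applies them to the vector, and passes to the representative of the result. A state is accepting if its vector accepts its buffer.

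Accepting the same words of length at least $2\ell$ is preserved by reading columns. So the stored vector always agrees on such words with the true vector for the input preceding the buffer. Before the first removal the two vectors are equal. After it, the buffer always has length at least $2\ell$. Hence the DFA recognizes $\Psi$.

Eleven more bits track the frame, and the construction of Section 2.2 finishes the proof. ∎

## 5. Lower Bounds for Template Mapping Specifications

In this section $\chi$ has capacity $r\ge2$ and the stop agent is $B$. We begin with an example, and then develop the construction in general.

### 5.1 A Target Conjunct as a Memory Cell

A conjunct $\Diamond\varphi\to\Diamond\psi$ is *fulfilled* if $\psi$ has held, *pending* if only $\varphi$ has held, and *idle* otherwise. Two tests tell these values apart. If nothing more happens, the idle and fulfilled values pass. If $A$ now reaches $\varphi$, only the fulfilled value passes. A conjunct that is not being read can be satisfied by letting $B$ reach $\psi$.

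There are two obstacles to using this as a ternary memory cell. First, neither agent can write all three values alone, and neither controls the domain of the other. Second, the tests are one-sided, since $B$ always prefers a fulfilled conjunct. Section 5.2 removes the first obstacle. Section 5.4 removes the second by fixing the total number of tests passed.

### 5.2 Playing One Game in Two Separated Domains

A *layered arena* is a finite graph whose nodes are arranged in levels, with a single root on level 0 and every edge going to the next level. Each inner node $\nu$ is owned by $A$ or by $B$. It has two edges, numbered 0 and 1, leading to $\nu^0$ and $\nu^1$, and its owner chooses between them. If $\nu^0=\nu^1$, the node is *forced*, and we give it to $A$. We require the root to be forced.

A *labeled game* is a layered arena in which every parent of a leaf is forced, together with labels $\lambda(\nu)\subseteq Prop^A\cup Prop^B$ and a formula $\Psi$. Agent $B$ wins a path from the root to a leaf if its sequence of labels satisfies $\Psi$.

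We give each agent a copy of the arena and arrange that an agent who fails to follow the other loses. A *color* is a pair $c\in\{0,1\}^2$. Add propositions $ask_c$ for $A$, and $ans_c$, $end$ and $out$ for $B$. The mapping is
$$\Phi=(\Diamond\mathit{true}\to\Diamond end)\wedge\bigwedge_c(\Diamond ask_c\to\Diamond ans_c)\wedge(\Diamond out\vee\Psi).$$

**The domain of $A$.** For each node $\nu$, on level $n$, and each $j\in\{0,1\}$, there is a state $(\nu,j)$. Here $j$ records the last edge taken.

- Its label is $\lambda(\nu)\cap Prop^A$, and its color is $c=(n\bmod2,\,j)$.
- It has the successor $\mathrm{Ask}_c$. If $\nu$ is inner, it also has the successors $(\nu^0,0)$ and $(\nu^1,1)$.

The state $\mathrm{Ask}_c$ is labeled $\{ask_c\}$. Its only successor is an unlabeled state, whose only successor is a sink labeled with all four $ask$ propositions. The initial state is $(\mathit{root},0)$.

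**The domain of $B$.** For each node $\nu$, on level $n$, and each $j\in\{0,1\}$, there are states $(\nu,j,d)$. If $B$ owns $\nu$, then $d\in\{0,1\}$ *announces* its next edge. Otherwise $d=*$.

- The label is $\lambda(\nu)\cap Prop^B$. If $\nu$ is a leaf, the label also contains $end$, and the state is a sink.
- If $\nu$ is inner, the state *covers* the color $(n\bmod 2,\,j)$. If $d\ne*$, it also covers $((n+1)\bmod2,\,1-d)$.
- If $\nu$ is inner, the successors are all states $(\nu^e,e,d')$ with $d\in\{*,e\}$, and a state $\mathrm{Wait}_c$ for each covered color $c$.

The state $\mathrm{Wait}_c$ is unlabeled. Its only successor is a sink $\mathrm{Ans}_c$, labeled $\{ans_c,end,out\}$. The initial state is $(\mathit{root},0,*)$.

Both domains are acyclic, and their numbers of states are linear in the size of the arena. Call $A$ *obedient* if, until it reaches a leaf, it stays in its copy of the arena and takes every edge that $B$ announces.

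**Lemma 2.** *This MBSD instance has a solution if and only if $B$ wins the labeled game. Moreover, against an obedient $A$, every solution follows the same path as $A$ to a leaf, with the same edge numbers except possibly the last, and this path is won by $B$.*

*Proof.* Suppose $B$ wins the game. It announces the edges of a winning strategy and copies the moves of $A$. Let the states at time $n$ be $(\nu,j)$ and $(\nu,j,d)$, with $\nu$ inner. There are two ways for $A$ to be disobedient. It can enter $\mathrm{Ask}_c$, where $c$ is its current color. Or it can take the edge $1-d$, reaching a state of color $c=((n+1)\bmod2,\,1-d)$.

In both cases the state of $B$ covers $c$. So $B$ enters $\mathrm{Wait}_c$ and reaches $\mathrm{Ans}_c$ at time $n+2$. By then no $ask$ proposition other than $ask_c$ can have held, and $\Phi$ is true. If $A$ is obedient, $\Phi$ is true on arrival at the leaf.

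Conversely, fix a solution and let $A$ be obedient. Agent $B$ can answer at most one color. So if $A$ enters $\mathrm{Ask}_c$ at time $m$, then $\Phi$ is false at all times from $m$ on, unless $B$ is in $\mathrm{Ans}_c$ by time $m+1$.

Let the states at time $n$ be as above. Let $A$ take edge $e$, reaching the color $c=((n+1)\bmod2,\,e)$. By obedience, $(\nu,j,d)$ does not cover $c$. Suppose $B$ does not take edge $e$. There are three cases.

- $B$ enters $\mathrm{Wait}_{c'}$. Then $c'\neq c$, so $B$ never reaches $\mathrm{Ans}_c$.
- $B$ takes edge $1-e$ to an inner node. Its new state does not cover $c$, so $B$ cannot be in $\mathrm{Ans}_c$ by time $n+3$.
- $B$ takes edge $1-e$ to a leaf. Then $\nu$ is forced, and both agents are at the same leaf.

In the first two cases, $end$ is false up to time $n+1$, and $A$ can enter $\mathrm{Ask}_c$ at time $n+2$. Then $\Phi$ never holds, a contradiction. So the agents follow the same path.

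If this path violates $\Psi$, then $\Phi$ is false up to and including the arrival at the leaf. Next $A$ asks a color that $B$ can never answer, which is again a contradiction. The announcements of the solution therefore form a winning strategy in the game. ∎

### 5.3 Writing and Reading the Conjuncts

Fix a context $(x,y,Z)$ with viable blocks $w_1,\dots,w_r$ that pass pairwise different sets of tests. Let $U$ be its set of tests. A *query* is a pair $(i,u)\in[k]\times U$. It is *true* of a word $\mathbf a\in[r]^k$ if $w_{a_i}$ passes $u$.

A *query game* is a layered arena with all leaves on one level $H$, and with distinguished levels $0<h_1<\dots<h_k<H$. Each node on a distinguished level carries a symbol from $[r]$, so every path *writes* a word $\mathbf a\in[r]^k$. Each leaf carries a query. Agent $B$ wins if that query is true of $\mathbf a$.

**Lemma 3.** *A query game can be turned in polynomial time into a labeled game whose formula is a $\chi$-mapping with $k$ conjuncts. The transformation only inserts forced moves and appends choices of $B$ below the leaves. A path to an original leaf can be completed to a path won by $B$ if and only if its query is true of the written word.*

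*Proof.* Below each leaf append a tail, of the same shape for all leaves, in which $B$ chooses blocks $v_1,\dots,v_k$. Block $v_j$ is chosen in a binary tree of constant depth. The leaves of this tree lie on a level $h'_j$ and then merge into one node. Using forced nodes, arrange that
$$H+2\le h'_1<\dots<h'_k=H'-2,$$
where $H'$ is the last level, and that the last two moves are forced.

For a leaf with query $(i,u)$, choose $z\in Z$ with $|u|=\ell+|z|$. Replace the last node of its tail by a path of $|z|$ nodes. Replace every other node of the arena by a path of $\ell$ nodes. The last node of each path inherits the owner and the outgoing edges. We keep the old level numbers, so each level before $H'$ now holds one block per track.

Use fresh propositions for each copy of $\chi$, so that the $k$ tracks can be labeled independently. By stretching, $y\sim y'y''$ for some blocks $y',y''$. Label track $j$ as follows, where "$\sim x$" means a fixed word of the required length that is equivalent to $x$.

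| Track | Levels | Content |
|---|---|---|
| every $j$ | $0,\dots,h_j-1$ | $\sim x$ |
| | $h_j$ | $w_a$, for the symbol $a$ of the node |
| | $h_j+1,\dots,H$ | $\sim y'$ |
| $j\ne i$ | $H+1,\dots,h'_j-1$ | $\sim y''$ |
| | $h'_j$ | the chosen block $v_j$ |
| | $h'_j+1,\dots,H'$ | $\sim z$ |
| $j=i$ | $H+1,\dots,H'-2$ | $\sim y''$ |
| | $H'-1,\ H'$ | $u$ |

The fixed words exist by stretching. They can be found in polynomial time by dynamic programming over the constantly many maps $Q\to Q$. Each label depends only on its node, because different original leaves have separate tails.

Track $i$ is equivalent to $xw_{a_i}yu$, so it satisfies $\chi$ exactly when the query is true. Every other track is equivalent to $xw_{a_j}yv_jz$. Since $w_{a_j}$ is viable, $B$ can choose $v_j$ so that this track satisfies $\chi$. ∎

### 5.4 Memory and Time

The *weight* of $\mathbf a\in[r]^k$ is the number of queries true of it. Let $m$ be a most frequent weight, and let $C_k$ be the set of words of weight $m$.

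The weight of a uniformly random word is a sum of $k$ independent variables with values in $[0,|U|]$. By Chebyshev's inequality, at least three quarters of all words have weight within $2|U|\sqrt k$ of the mean. Hence
$$|C_k|=\Omega(r^k/\sqrt k).\tag{1}$$

Different words make different sets of queries true. So $0<m<k|U|$ whenever $|C_k|\ge2$. In that case the following hold for all $\mathbf a,\mathbf c\in C_k$.

- **(E)** $\mathbf a=\mathbf c$ if and only if every query true of $\mathbf c$ is true of $\mathbf a$.
- **(N)** A query is false of $\mathbf a$ if and only if at least $m$ other queries are true of $\mathbf a$.

The condition in (N) is a threshold, so it has a monotone circuit of polynomial size. This is the device of Berkowitz (1982).

A monotone circuit whose inputs are queries can serve as the last part of a query game. The agents walk from the output to an input, with $B$ choosing at OR gates and $A$ at AND gates. Then $B$ wins exactly when the circuit is true of the written word. Forced nodes make the arena layered at polynomial cost.

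**Theorem 2.** *Let $\chi$ have capacity $r\ge2$. For all sufficiently large $k$ there is a solvable MBSD instance with stop agent $B$, a framed $\chi$-mapping with $k$ conjuncts, and acyclic domains of size $\mathrm{poly}(k)$, in which every solution needs $\Omega(r^k/\sqrt k)$ memory states.*

*Proof.* Consider the following query game.

1. $A$ writes a word $\mathbf a\in C_k$. The arena records only the position and the weight so far, and it offers only symbols from which weight $m$ can still be reached.
2. All paths merge in one forced node $\nu^*$.
3. $A$ selects a query, and $B$ declares it true or false.
4. The agents play the monotone circuit for the declaration: the query itself, or the circuit given by (N).

The game has polynomial size, and $B$ wins by declaring correctly. Lemmas 3 and 2 turn it into a solvable instance of the required form.

Take a solution with memory $M$. For each $\mathbf a\in C_k$, let an obedient $A$ write $\mathbf a$. By Lemma 2, only two pairs of domain states are possible on arrival at the first node replacing $\nu^*$, one for each edge number. If $2|M|<|C_k|$, then two different words lead to the same domain states and the same memory state.

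In both runs, let $A$ make the same moves to select a query on which these two words differ. The solution makes the same declaration in both runs, and in one of them the declaration is wrong. In that run $A$ obediently follows false gates to a false query. By Lemma 3 the resulting path is lost by $B$, which contradicts Lemma 2. Thus $|M|\ge|C_k|/2$, and (1) applies. ∎

The same construction bounds the running time.

**Theorem 3.** *Let $\chi$ have capacity $r\ge2$. MBSD with stop agent $B$, acyclic domains and framed $\chi$-mappings is PSPACE-hard. Moreover, with $k$ the number of conjuncts:*

*(a) If it is decidable in time $(r-\varepsilon)^k\cdot\mathrm{poly}(|\mathcal P|)$ for some $0<\varepsilon<1$, then for some $\delta>0$, quantified circuits $K$ with $n$ inputs can be evaluated in time $(2-\delta)^n\cdot\mathrm{poly}(|K|)$. In particular, SETH fails.*

*(b) If it is decidable in time $r^kk^{-\omega(1)}\cdot\mathrm{poly}(|\mathcal P|)$, then circuit satisfiability is decidable in time $2^nn^{-\omega(1)}\cdot\mathrm{poly}(|K|)$.*

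*Proof.* Fix a large constant $\kappa$, let $b=\lfloor\log|C_\kappa|\rfloor$, and encode $\{0,1\}^b$ injectively in $C_\kappa$. Split the quantifier prefix of $K$ into consecutive groups of $b$ variables, adding dummy variables if necessary.

For each group, the query game has a binary tree of depth $b$, in which $B$ assigns the existential variables and $A$ the universal ones. Each leaf of the tree is followed by a forced path that writes the code of the assignment. These paths merge before the next group. Thus $k=\kappa\lceil n/b\rceil$.

Push the negations of $K$ to its inputs, which at most doubles the number of AND and OR gates. Replace each literal by a disjunction over the assignments of its group that make it true. By (E), the statement that a group received a given assignment is a conjunction of queries. The result is a monotone circuit, which the agents then play.

Agent $B$ wins exactly when the quantified circuit is true. Lemmas 3 and 2 give a polynomial reduction to MBSD, proving PSPACE-hardness. By (1), $\kappa/b$ tends to $1/\log r$. So $(r-\varepsilon)^{\kappa/b}<2$ for large $\kappa$, which proves (a).

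For (b), take the least $k$ with $|C_k|\ge2^n$. By (1), $k=\Theta(n)$ and $r^k=O(2^n\sqrt n)$. Dynamic programming counts the words of each length and weight. In polynomial time it therefore finds $k$, $m$, and the lexicographic rank of any word in $C_k$.

Taking the rank modulo $2^n$ maps $C_k$ onto $\{0,1\}^n$. The truth values of the queries determine the word, so we can construct a polynomial-size circuit that computes this map from them. Compose it with $K$, push the negations to the inputs, and remove them using (N).

Let $B$ write a word of $C_k$, in the arena used in step 1 of Theorem 2, and let the agents play this monotone circuit. Then $B$ wins exactly when $K$ is satisfiable. Lemmas 3 and 2 complete the reduction. ∎

## 6. Tight Bounds for Target Mapping Specifications

We return to target mappings, with stop agent $B$ and no frame. We first consider arbitrary domains, and then the case where one domain is tree-like.

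### 6.1 Arbitrary Domains

The frame can be absorbed into a target mapping, because
$$\Diamond\omega\vee\bigwedge_i(\Diamond\varphi_i\to\Diamond\psi_i)\ \equiv\ \bigwedge_i\bigl(\Diamond\varphi_i\to\Diamond(\psi_i\vee\omega)\bigr).$$
So a framed mapping with $k$ target conjuncts is equivalent to an ordinary target mapping with $k+5$ conjuncts. It remains to save a factor $\sqrt k$ in the upper bound on memory. We do so by letting $B$ overestimate the set of pending conjuncts.

**Theorem 4.** *For target mappings with $k$ conjuncts and stop agent $B$:*

*(a) Every solvable instance has a solution with $O(3^k/\sqrt k)$ memory states. Some instances with acyclic domains of size $\mathrm{poly}(k)$ need $\Omega(3^k/\sqrt k)$.*

*(b) MBSD can be solved in time $3^k\cdot\mathrm{poly}(|\mathcal P|)$, and both implications of Theorem 3 hold with $r=3$. In particular, the base 3 is optimal under SETH.*

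*Proof.* Everything except the upper bound in (a) follows from Theorems 1–3 and the equivalence above.

A *configuration* is any tuple $(s,t,X,Y)$ with $X\subseteq[k]$ and $Y\subseteq[k]\setminus X$. We read $X$ as the fulfilled conjuncts and $Y$ as the pending ones. A round leading to $(s',t')$ updates these sets to
$$X'=X\cup\{i:t'\models\psi_i\},\qquad Y'=(Y\cup\{i:s'\models\varphi_i\})\setminus X'.$$
A configuration is *winning* if $B$ can force $Y=\emptyset$ from it. Its *rank* is the least number of rounds within which $B$ can do so.

For each $(s,t,X)$, list the inclusion-maximal sets $Y$ for which $(s,t,X,Y)$ is winning. By Sperner's theorem the list has at most $\binom j{\lfloor j/2\rfloor}$ entries, where $j=k-|X|$.

The strategy stores the true set $X$ and a position in this list. Together with $(s,t)$, these identify a set $Y^*$. We maintain that $Y^*$ contains the true pending set. This is possible initially because the instance is solvable.

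If $Y^*=\emptyset$, the mapping holds, and later moves are irrelevant. Otherwise $B$ responds to $A$ with a move that leads from $(s,t,X,Y^*)$ to a winning configuration $(s',t',X',Y')$ of smaller rank. It then enlarges $Y'$ to an entry of the list for $(s',t',X')$. The update is monotone in $Y$, so the invariant is preserved.

The set $X$ only grows. While $X$ is constant, $Y^*$ only grows. While both are constant, the rank decreases. Hence $Y^*$ eventually becomes empty, and the strategy is a solution. Its number of memory states is at most
$$\sum_{j=0}^k\binom kj\binom j{\lfloor j/2\rfloor}.$$
The terms with $j<k/2$ sum to at most $2^k2^{k/2}=o(3^k/\sqrt k)$. The others sum to at most $O(1/\sqrt k)\sum_j\binom kj2^j=O(3^k/\sqrt k)$. ∎

De Giacomo et al. also propose conjuncts of the form $\bigwedge_{i\le n}\Diamond\varphi_i\to\bigwedge_{j\le m}\Diamond\psi_j$. These absorb the waiver in the same way, and they express a target conjunct by repeating its two Boolean formulas. So for fixed $n,m\ge1$, Theorems 1–3 hold for them without a frame, with base $2^n(2^m-1)+1$.

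### 6.2 One Tree-like Domain

The state of a tree-like domain determines which of its targets have been visited. One tree therefore removes part of the book-keeping, but the rest remains.

**Theorem 5.** *Consider target mappings with $k$ conjuncts and stop agent $B$. MBSD is NP-complete when $\mathcal D_A$ is required to be tree-like, and coNP-complete when $\mathcal D_B$ is. In either case it can be solved in time $2^k\cdot\mathrm{poly}(|\mathcal P|)$. Under SETH, in neither case can it be decided in time $(2-\varepsilon)^k\cdot\mathrm{poly}(|\mathcal P|)$ for any $0<\varepsilon<1$.*

*Proof.* It suffices to record the targets visited in the other domain, which gives the algorithm.

For membership, consider a rank-decreasing strategy on configurations. It never repeats a configuration before winning, and $(X,Y)$ changes at most $2k$ times. So the game may be cut off after $(2k+1)|S||T|$ rounds. A tree-like domain has polynomially many traces up to this length.

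If $\mathcal D_A$ is tree-like, a winning strategy for $B$ in this finite game is a table indexed by those traces, and it can be checked in polynomial time. If $\mathcal D_B$ is tree-like, the same holds for a winning strategy for $A$. Finite games are determined, so we obtain membership in NP and coNP, respectively.

For hardness, take a CNF formula with $n$ variables and at least one clause, all clauses being nonempty. Fix an even constant $\kappa\ge2$ and let $b=\lfloor\log\binom\kappa{\kappa/2}\rfloor$. Split the variables into $G=\lceil n/b\rceil$ groups of size at most $b$. Give each group $g$ its own $\kappa$ *data* conjuncts. Encode its assignments $\mu$ by distinct subsets $I_g(\mu)$ of these, each of size $\kappa/2$.

A *witness* is a triple $(j,g,\mu)$ such that the assignment $\mu$ of group $g$ satisfies clause $j$. Using logarithmically many further conjuncts, give every clause and every witness a *name*. Names are distinct subsets of these further conjuncts, all of the same size. We say that a state of $A$ *triggers* conjunct $i$ if it satisfies $\varphi_i$, and that a state of $B$ *fulfills* it if it satisfies $\psi_i$.

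*Tree-like $\mathcal D_A$.* The initial state of $A$ triggers all data conjuncts. Agent $A$ follows a path until time $G$. At time $G+1$ it chooses a clause $j$ and enters a sink that triggers the name of $j$.

At each time $g\in[G]$, agent $B$ chooses a state $(g,\mu_g)$, which fulfills $I_g(\mu_g)$. At time $G+1$ it chooses a witness $(j',g,\mu)$. It enters a sink that fulfills the name of clause $j'$ and all data conjuncts outside $I_g(\mu)$.

The mapping is false before time $G+1$. From then on it is true exactly when $j'=j$ and $\mu=\mu_g$. So a solution exists if and only if the formula is satisfiable.

*Tree-like $\mathcal D_B$.* Add one conjunct that is triggered initially and fulfilled exactly at the sinks of $\mathcal D_B$. At each time $g\in[G]$, agent $A$ chooses a state $(g,\mu_g)$, which triggers $I_g(\mu_g)$. At time $G+1$ it chooses a witness and enters a sink that triggers its name.

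Agent $B$ follows a path and, at time $G$, branches by choosing a clause $j$. Below this branch, each witness $\tau=(j',g,\mu)$ contributes the following sinks, all of which fulfill the name of $\tau$.

- If $j'\neq j$, there is one sink, which fulfills all data conjuncts.
- If $j'=j$, there is one sink for each $i\in I_g(\mu)$, which fulfills all data conjuncts except $i$.

To win, $B$ must choose a sink for the witness chosen by $A$. If the assignment of $A$ falsifies some clause, $B$ chooses that clause as $j$. Every witness $(j,g,\mu)$ then has $\mu\ne\mu_g$. So some $i\in I_g(\mu)$ was never triggered, and $B$ wins. Against a witness with $j'\ne j$ it wins as well.

If the assignment satisfies the formula, $A$ answers every $j$ with a witness $(j,g,\mu_g)$, and $B$ loses. So a solution exists if and only if the formula is unsatisfiable.

Both reductions are polynomial. In both, $k=\kappa\lceil n/b\rceil+O(\log L)$, where $L$ is the size of the formula. Since $\kappa/b$ tends to 1, an algorithm with base $2-\varepsilon$ would refute SETH. ∎

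## 7. Related Work

The closest work is that of De Giacomo et al. (2022). The problem, the $4^k$ construction, the polynomial bound on the length of plays and the PSPACE-completeness of target mappings are theirs. Their hardness proof uses one conjunct per clause, so it does not identify the base. Amram et al. (2021) show that separation does help for separated GR($k$) specifications on infinite traces.

Conditions on the set of visited states are known as *weak* conditions, and their complexity was studied by Neumann, Szepietowski and Walukiewicz (2002). For $k$ reachability objectives on a shared arena, Fijalkow and Horn (2010) give an algorithm with base 2. They also prove tight memory bounds of $2^k-1$ for the player and $\binom k{\lfloor k/2\rfloor}$ for the opponent; see also Bose et al. (2026). Storing a position in a list of maximal winning sets, as in Theorem 4, is their idea for the opponent. We combine it with a progress argument.

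Memory for safety objectives and for regular objectives is characterized by Colcombet, Fijalkow and Horn (2014) and by Bouyer et al. (2023). Those characterizations range over shared arenas of unrestricted size. Capacity measures the cost when the domains are separated and polynomial factors in their size are disregarded.

Several of our tools are established ones. The set $E_\ell$ is the stable semigroup of algebraic automata theory (Straubing, 1994). Lemma 2 is in the spirit of defender's forcing in bisimulation games (Jančar & Srba, 2008). Encoding groups of Boolean variables in cells with more than two values follows Lokshtanov, Marx and Saurabh (2011). Williams (2013) shows that the conclusion of Theorem 3(b) implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

## 8. Conclusion and Discussion

For framed conjunctions of a fixed LTL$_f$ template with stop agent $B$, one integer gives the exponential base of the memory and, under SETH, of the running time. For target mappings the memory is $\Theta(3^k/\sqrt k)$. Their time lower bounds are conditional for a reason: an unconditional version would separate PTIME from PSPACE.

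The lower bounds also cover the separated mappings $\bigwedge_i(\phi_i\to\psi_i)$ that De Giacomo et al. single out in their discussion, where $\phi_i$ and $\psi_i$ are temporal formulas over $Prop^A$ and $Prop^B$. If the template is such an implication, the waiver can be moved into the right-hand sides, and the framed mapping is again of this form.

For arbitrary templates, some addition to the plain conjunction is needed. The template $\Diamond\alpha$ has capacity 2, yet its plain conjunctions with stop agent $B$ are decidable in PTIME: it suffices to check that no infinite trace of $\mathcal D_A$ avoids any one target. We leave open which templates attain their capacity without a frame. We also leave open the leading constant in Theorem 4(a).

## References

Amram, G., Bansal, S., Fried, D., Tabajara, L. M., Vardi, M. Y., & Weiss, G. (2021). Adapting behaviors via reactive synthesis. In *CAV*.

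Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bose, S., Fijalkow, N., Hausmann, D., Horn, F., Paul, S., Schewe, S., & Zhanabekova, T. (2026). Generalised reachability games. arXiv:2607.14199.

Bouyer, P., Fijalkow, N., Randour, M., & Vandenhove, P. (2023). How to play optimally for regular objectives? In *ICALP*.

Colcombet, T., Fijalkow, N., & Horn, F. (2014). Playing safe. In *FSTTCS*.

De Giacomo, G., Fried, D., Patrizi, F., & Zhu, S. (2022). Mimicking behaviors in separated domains. arXiv:2205.09201. Journal version: *JAIR*, 77, 1087–1112, 2023.

De Giacomo, G., & Vardi, M. Y. (2013). Linear temporal logic and linear dynamic logic on finite traces. In *IJCAI*.

Fijalkow, N., & Horn, F. (2010). The surprizing complexity of generalized reachability games. arXiv:1010.2420.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

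Jančar, P., & Srba, J. (2008). Undecidability of bisimilarity by defender's forcing. *Journal of the ACM*, 55(1).

Lokshtanov, D., Marx, D., & Saurabh, S. (2011). Known algorithms on graphs of bounded treewidth are probably optimal. In *SODA*.

Neumann, J., Szepietowski, A., & Walukiewicz, I. (2002). Complexity of weak acceptance conditions in tree automata. *Information Processing Letters*, 84(4).

Straubing, H. (1994). *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser.

Williams, R. (2013). Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 42(3).
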